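# Noisy Euclidean Distance Matrix Completion with Two Missing Nodes: Limits of Semidefinite Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The squared least squares model for locating one missing node in $\mathbb R^r$ has an exact semidefinite relaxation of size $r+2$. We determine how far this implicit convexity extends, for relaxations in which the data enter only through the objective. For arbitrary sensors, measurements and nonnegative weights, we show that an exact relaxation of some finite size exists if, and only if, no two missing nodes are adjacent, or $r=1$ and the graph on the missing nodes is a matching. We then consider two adjacent missing nodes, each with its own $2r$ sensors, with unit weights and bounded data. For $r\ge400$ and $\varepsilon\le r^{-C}$, where $C$ is an absolute constant, the smallest relaxation with additive error $\varepsilon$ has size $\varepsilon^{-\Theta(r)}$. Thus, up to the constant in the exponent, no such relaxation improves on a grid search, although the problem is solvable in polynomial time.

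**Keywords:** source localization, Euclidean distance matrix completion, semidefinite programming, extension complexity, sums of squares, generalized trust region subproblem.

**AMS subject classifications:** 90C22, 15A83, 90C20, 14P10, 68Q17

## 1 Introduction

We study the problem of locating several missing nodes in $\mathbb R^r$ from noisy distances. Some distances are measured to sensors at known positions, and others between the missing nodes. The estimate minimizes the *squared least squares* (**SLS**) objective.

For one missing node, Beck, Stoica and Li [1] reduced **SLS** to a *generalized trust region subproblem* (**GTRS**). Sremac, Wang, Wolkowicz and Pettersson [25] showed that it is equivalent to a *semidefinite program* (**SDP**) of size $r+2$. The feasible set of that program is the same for all instances. The sensors and measurements appear only in its objective.

Relaxations for networks with more missing nodes are widely used [3, 19]. They are exact for uniquely localizable noiseless data [24], and there are general stability results for small noise [9]. Since the problem is NP-hard when the number of nodes grows [21], one does not expect small exact relaxations for large networks. This says nothing about two nodes. That problem is solvable in polynomial time in every dimension, because it involves only a bounded number of quadratic forms [2, 13].

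We show that the implicit convexity nevertheless ends at the second node. Throughout, a relaxation has a feasible set that is independent of the instance, while its objective may depend on the instance in any way.

- Theorem 2.1 classifies the graphs and dimensions for which weighted **SLS** has an exact relaxation. Two adjacent nodes in the plane already have none, of any size.
- Theorem 3.1, our main result, treats two adjacent nodes with their own sensors, unit weights and bounded data. For $r\ge400$ and $\varepsilon\le r^{-C}$, the least size that guarantees error $\varepsilon$ is $\varepsilon^{-\Theta(r)}$. In particular it is $2^{\Omega(r\log r)}$ at an inverse polynomial accuracy.

Both are worst-case statements in which the sensor positions are part of the data. Neither uses a complexity assumption. We also obtain the same lower bound for quadratic optimization over a sphere intersected with two quadrics, and a bound $\varepsilon^{-c}$ for one fixed network in each dimension $r\ge2$.

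The closest work on exactness is Scheiderer's disproof of the Helton–Nie conjecture [22]; see also [5, 10]. Lemmas 2.2 and 2.3 are versions of his method. What we add there is a way to produce its obstructions within the small family of localization objectives.

Superpolynomial size bounds are known for constraint satisfaction problems [16, 17] and for separable states [11], where the underlying optimization problems are NP-hard. For problems with few quadratic constraints, recent work gives stronger relaxations [7] and exact ones in special cases [26]. We know of no published exponential lower bound for such a problem.

### 1.1 Outline

Section 1.2 defines relaxations and records two basic lemmas. Section 2 contains the classification. In Section 3 we prove the size bound, first for low-degree polynomial factorizations (Section 3.1) and then for arbitrary ones (Section 3.2). We transfer it to two missing nodes in Section 3.3 and derive the two consequences in Section 3.4.

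### 1.2 Preliminaries

We write $\mathcal S^m_+$ for the positive semidefinite $m\times m$ matrices, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\|\cdot\|_F$, $\|\cdot\|_2$ for the Frobenius and spectral norms.

Let $G$ be a graph on the missing nodes $x_1,\dots,x_k\in\mathbb R^r$. An *instance* is a function

$$(\mathbf{SLS})\qquad f(x)=\sum_{j=1}^k\sum_i w_{ij}\big(\|x_j-p^{ij}\|^2-D_{ij}\big)^2+\sum_{jl\in E(G)}w'_{jl}\big(\|x_j-x_l\|^2-D'_{jl}\big)^2 .$$

Here the $p^{ij}$ are the sensors of node $j$. The weights $w,w'$ and the measured squared distances $D,D'$ are nonnegative. Additive constants in $f$ play no role.

**Definition 1.1.** Let $\mathcal C$ be a class of functions bounded below on a set $\mathcal X$, and let $f^*:=\inf_{\mathcal X}f$. An *$\varepsilon$-relaxation of size $m$* consists of an affine section $\mathcal F$ of $\mathcal S^m_+$, a map $\rho:\mathcal X\to\mathcal F$, and an affine function $\ell_f$ for each $f\in\mathcal C$, such that

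$$\ell_f(\rho(x))=f(x)\quad\text{for all }x\in\mathcal X,\qquad \inf_{\mathcal F}\ell_f\ge f^*-\varepsilon .$$

It is *exact* if $\varepsilon=0$.

This is the usual model [17]. No regularity or computability is required of $\rho$ or of $f\mapsto\ell_f$. It includes the relaxation in [25], moment relaxations of every order, and linear programs. The next lemma is standard [12].

**Lemma 1.2.** *An $\varepsilon$-relaxation of size $m$ gives matrices $A_f,B(x)\in\mathcal S^m_+$ and numbers $\gamma_f\in[f^*-\varepsilon,f^*]$ such that*

$$f(x)-\gamma_f=\langle A_f,B(x)\rangle\qquad(f\in\mathcal C,\ x\in\mathcal X).$$

*Proof.* After facial reduction, $\mathcal F$ has a Slater point. Put $\gamma_f:=\inf_{\mathcal F}\ell_f$. By dual attainment, $\ell_f-\gamma_f=\langle A_f,\cdot\rangle$ on $\mathcal F$ for some $A_f\succeq0$. Take $B=\rho$, padding with zeros if necessary. □

**Lemma 1.3.** *Let $c\in\mathbb R^r$ and let $Q$ be a polynomial of degree at most two. There are $2r$ sensors $p^i$ and numbers $D_i\ge0$ with*

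$$\sum_i(\|x-p^i\|^2-D_i)^2=2r\|x-c\|^4+Q(x)+\text{const}.$$

*Their magnitudes are polynomially bounded in $r$, $\|c\|$ and the coefficients of $Q$.*

*Proof.* After a rigid motion, $c=0$ and $Q=\sum_j(\alpha_j\xi_j^2+\beta_j\xi_j)+\text{const}$, where $\xi_j=e_j^Tx$. Put

$$\kappa:=2+\max_j(|\alpha_j|+|\beta_j|),\qquad h_j:=\sqrt{(4r\kappa+\alpha_j)/8}\ \ge1,\qquad \mu_j:=\beta_j/(8h_j).$$

The sensors $\pm h_je_j$ with measurements $h_j^2+\kappa\pm\mu_j$ give the sum $2r(\|x\|^2-\kappa)^2+2\sum_j(2h_j\xi_j+\mu_j)^2$, which is the required polynomial. □

With a common weight on these sensors, the coefficient $2r$ can be replaced by any positive number. In particular, for $r=1$ we obtain every quartic with positive leading coefficient.

## 2 Exact Relaxations

**Theorem 2.1.** *The class of all instances with graph $G$, on $\mathcal X=(\mathbb R^r)^k$, has an exact relaxation of finite size if, and only if,*

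1. *$G$ has no edges; or*
2. *$r=1$ and every vertex of $G$ has degree at most one.*

*Proof of sufficiency.* The moment relaxation of order two is exact whenever every $f-f^*$ is a sum of squares. It suffices to check this for each component of $G$. For a single edge with $r=1$, it is Hilbert's theorem on bivariate quartics [14].

For an isolated node with total weight $W>0$, place the origin at the weighted centroid of the sensors. Then $f=W\|x\|^4+Q(x)$ with $Q$ quadratic. If $\bar x$ is a minimizer, then $f-f^*-W(\|x\|^2-\|\bar x\|^2)^2$ is a quadratic form in $x-\bar x$. If $\bar x\ne0$, this form is nonnegative on the sphere $\|x\|=\|\bar x\|$, hence on a dense set of directions. If $\bar x=0$, it is the second order part of $f$ at a minimizer. In both cases it is positive semidefinite. □

Necessity is proved in Sections 2.2 and 2.3.

### 2.1 Rescaling Sums of Squares

**Lemma 2.2.** *Suppose that an exact relaxation exists. Then there are a dense open set $\Omega$ and a finite-dimensional space $U$ of analytic functions on $\Omega$ such that every $f-f^*$ is a sum of squares from $U$.*

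*Proof.* The pairs $(f-f^*,A_f)$ from Lemma 1.2 span a finite-dimensional space. Hence the conditions $B\succeq0$ and $\langle A_f,B\rangle=f(x)-f^*$ for all $f$ define a semialgebraic set of pairs $(x,B)$, with a nonempty fibre over each $x$. Choose a semialgebraic section $B(x)$. The entries of $B(x)^{1/2}$ are semialgebraic, and so are analytic on a dense open set [4]. Let $U$ be their span, and note that $f(x)-f^*=\|A_f^{1/2}B(x)^{1/2}\|_F^2$. □

**Lemma 2.3.** *Let $\xi\in\mathbb R^s$ be analytic coordinates at a point $o$ of a manifold, and let $F_\theta$ be functions on the manifold. Let $F_\theta(\xi)$ and $x(\theta,\xi)\in\Omega$ be analytic near $(\theta,\xi)=0$. Give $\theta$ weight $1$ and $\xi_i$ a positive integer weight $n_i$. Suppose that the following hold for small $\theta>0$.*

1. *$F_\theta$ attains its minimum, and its minimizers tend to $o$ as $\theta\to0$.*
2. *$F_\theta(\xi)=N(\theta,\xi)+{}$terms of higher weight, where $N$ is weighted homogeneous of weight $12$ and $N(0,\xi)>0$ for $\xi\ne0$.*
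3. *On a fixed neighbourhood of $o$, $F_\theta-\min F_\theta$ is a sum of squares of functions $u(x(\theta,\cdot))$ with $u\in U$.*

*Then $N(1,\cdot)-\min N(1,\cdot)$ is a sum of squares of polynomials.*

*Proof.* Put $|\xi|:=\sum|\xi_i|^{1/n_i}$ and $\theta\cdot\xi:=(\theta^{n_i}\xi_i)_i$. Item 2 gives $F_\theta(\xi)\ge c|\xi|^{12}-C\theta^{12}$ near the origin, while $F_\theta(0)\le C\theta^{12}$. By Item 1, the minimizers therefore satisfy $|\xi|=O(\theta)$. Thus

$$N_\theta(\xi):=\theta^{-12}\big(F_\theta(\theta\cdot\xi)-\min F_\theta\big)\ \longrightarrow\ N(1,\xi)-\min N(1,\cdot)$$

uniformly on $I:=[-1,1]^s$.

Compose a basis of $U$ with $x(\theta,\theta\cdot\xi)$. The resulting functions $u_i(\theta,\xi)$ are analytic near $\{0\}\times I$, and their Taylor coefficients in $\theta$ are polynomials in $\xi$. Keep a maximal subfamily whose Gram determinant $\Gamma(\theta)$ in $L^2(I)$ is not identically zero. It has the same span for small $\theta>0$.

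If $\Gamma(0)=0$, some nontrivial constant combination of the $u_i$ vanishes at $\theta=0$. Divide it by $\theta$ and substitute it for one of the functions that it involves. This preserves the properties above and lowers the order of $\Gamma$ at zero by two. After finitely many steps, $\Gamma(0)\ne0$.

Now write $N_\theta=u(\theta,\cdot)^TX_\theta\,u(\theta,\cdot)$ with $X_\theta\succeq0$. Integration over $I$ shows that $X_\theta$ stays bounded. A limit point represents $\lim N_\theta$ as a sum of squares from the span of the polynomials $u_i(0,\cdot)$. □

### 2.2 Two Adjacent Nodes in Dimension at Least Two

Let $r\ge2$, let $12$ be an edge, and suppose that an exact relaxation exists. Choose a point of $\Omega$ with $x_1\ne x_2$. Freeze the other nodes there and give weight zero to all terms that involve them. The class of instances is invariant under similarities, so we may assume that the point has $x_1=-e_1/2$ and $x_2=e_1/2$.

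Put $\lambda:=1+3\theta^2$ and confine the nodes to two unit circles:

$$x_1=-(\tfrac\lambda2+h_1)e_1+\sin\phi_1\,e_2,\qquad x_2=(\tfrac\lambda2+h_2)e_1+\sin\phi_2\,e_2,\qquad h_j:=1-\cos\phi_j .$$

On this torus,

$$g:=\|x_1-x_2\|^2-\lambda^2=2(\lambda+1)(h_1+h_2)+2h_1h_2-2\sin\phi_1\sin\phi_2 .$$

We apply Lemma 2.3 at the point $\phi_1=\phi_2=0$ to

$$F_\theta:=g^2+8\theta^6g-8\lambda^2(h_1^2+h_2^2)-16\lambda\theta^6(h_1+h_2).$$

*Item 1.* At $\theta=0$ we have $g\ge4(h_1+h_2-\sqrt{h_1h_2})+2h_1h_2$, since $\sin^2\phi_j\le2h_j$. The identity $2(a^2-ab+b^2)^2-a^4-b^4=(a-b)^4$ then gives

$$F_0\ge8\big(\sqrt{h_1}-\sqrt{h_2}\big)^4+4h_1^2h_2^2 .$$

So $F_0$ has a unique minimizer, and Item 1 follows by compactness.

*Item 2.* Put $a_j:=\sqrt2\sin(\phi_j/2)$. Use the coordinates $X:=a_1-a_2$ of weight $3$ and $Y:=(a_1+a_2)/2$ of weight $2$. With $P:=a_1a_2=Y^2-X^2/4$, we have

$$h_1+h_2=X^2+2P,\qquad h_1^2+h_2^2=X^4+4X^2P+2P^2,\qquad \sin\phi_1\sin\phi_2=P\sqrt{(2-P)^2-2X^2}.$$

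Hence $g=4\lambda P+2(\lambda+1)X^2+4P^2+O(PX^2)$. In $F_\theta$ the terms $16\lambda^2P^2$ and $32\lambda\theta^6P$ cancel, and $PX^2$ appears with coefficient $16\lambda(1-\lambda)$. What remains, up to terms of higher weight, is

$$N=8\big(X^4+4Y^6-6\theta^2X^2Y^2+2\theta^6X^2\big).$$

*Item 3.* Since $h_j$ is affine in $x_j$, the function $F_\theta$ is the restriction of

$$\hat F=(\|x_1-x_2\|^2-\lambda^2+4\theta^6)^2+Q_1(x_1)+Q_2(x_2)$$

with $Q_1,Q_2$ quadratic. Let $c_1,c_2$ be the centres of the circles, and put

$$\Psi:=\sum_{j=1,2}\Big[(\|x_j-c_j\|^2-1)^2+\sum_{i\ge3}(e_i^Tx_j)^2\Big].$$

By Lemma 1.3, $\hat F+\omega\Psi$ is an instance for every $\omega>0$. Its restriction to the torus is $F_\theta$. Its minimum tends to $\min F_\theta$ as $\omega\to\infty$, because $\hat F+\Psi$ is coercive. Sums of squares from a finite-dimensional function space form a closed cone, so Lemma 2.2 gives Item 3.

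By the arithmetic–geometric mean inequality, $\min N(1,\cdot)=0$. Thus $X^4+4Y^6-6X^2Y^2+2X^2$ is a sum of squares. But this is a version of Motzkin's polynomial [20]. Its Newton polygon allows only the monomials $X,XY,X^2,Y^3$ in the squares, so the coefficient of $X^2Y^2$ would be nonnegative. This contradiction proves necessity for $r\ge2$.

### 2.3 Three Nodes on a Line

Let $r=1$ and let $12$ and $23$ be edges. As before, we freeze all other nodes and give all other terms weight zero. We may take the point of $\Omega$ to be $(1,-1,-1+z_0)$ with $z_0\ne0$.

Put $\mu:=(x_1+x_2)/2$, $\zeta:=1-(x_1-x_2)/2$ and $\sigma:=\mu^2+3\zeta^2-3\zeta$. Expansion shows that

$$H:=\tfrac12(x_1^4-2x_1^3)+\tfrac12(x_2^4+2x_2^3)+\tfrac18\big((x_1-x_2)^2-3\big)^2+\tfrac78=\sigma^2+8\zeta^3-6\zeta^4 .$$

For $0\le\zeta\le1$, this is positive unless $\mu=\zeta=0$. For other $\zeta$, it is at least $\zeta^2(3\zeta^2-10\zeta+9)>0$.

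Use the local coordinates $v:=x_2+1$, $u:=x_3+1-z_0$ and $\sigma$, of weights $2$, $3$ and $6$. Since $v=\mu+\zeta$, we have $\zeta=v^2/3+{}$higher weight. Hence $\frac{27}8H=\frac{27}8\sigma^2+v^6+{}$higher weight. With $\varsigma:=\operatorname{sign}z_0$, put

$$E:=\frac{(u-v)^4+4z_0\big((u-v)^3+v^3\big)}{12|z_0|}=\varsigma v^2u+\text{higher weight}.$$

The numerator differs from $((x_3-x_2)^2-3z_0^2)^2$ by univariate polynomials of degree at most three. For a fixed $\nu>0$, let

$$F_\theta:=\tfrac{27}8H-2\theta^4v^4+\theta^8v^2+(u^2-\theta^6)^2+\nu\theta^5\big(\theta^7-\varsigma\theta^4u-\theta^3v^2+E\big).$$

By Lemma 1.3, this is an instance for small $\theta>0$. The family is uniformly coercive, and $F_0$ has a unique minimizer. So Lemma 2.3 applies. Setting $\sigma=0$, we find that $N_\nu-\min N_\nu$ is a sum of squares, where

$$N_\nu(v,u):=(v^3-v)^2+(u^2-1)^2+\nu(1-v^2)(1-\varsigma u).$$

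On the grid $\{-1,0,1\}\times\{\pm1\}$, the polynomial $N_\nu$ equals $2\nu$ at $(0,-\varsigma)$ and zero at the other five points. Its minimizers approach the grid as $\nu\to0$, so $0\ge\min N_\nu=o(\nu)$.

Write $N_\nu-\min N_\nu=\|s\|^2$. The polynomial vector $s$ has weight at most $6$, so it contains no multiple of $v^2u$. Therefore

$$\sum_{u=\pm1}u\,\big[s(-1,u)-2s(0,u)+s(1,u)\big]=0 .$$

The triangle inequality gives $2\sqrt{2\nu}\le6\sqrt{|\min N_\nu|}$, which fails for small $\nu$. This completes the proof of Theorem 2.1. □

## 3 Approximate Relaxations

Let $\mathcal C_r$ be the class of instances with two adjacent missing nodes, $2r$ sensors for each node, unit weights, all sensors in the unit ball, and all measurements in $[0,1]$. We take $\mathcal X=\{\|x_1\|,\|x_2\|\le3\}$. Outside $\mathcal X$ we have $f\ge18r>f(0)$, so $\mathcal X$ contains all minimizers. The lower bound below therefore also holds for relaxations on the whole space.

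**Theorem 3.1.** *There are absolute constants $c,C>0$ such that the following hold.*

1. *If $r\ge400$ and $0<\varepsilon\le r^{-C}$, then the least size $m$ of an $\varepsilon$-relaxation of $\mathcal C_r$ satisfies*
$$\varepsilon^{-cr}\le m\le\varepsilon^{-3r}.$$
2. *For rational data, $f^*$ can be computed within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

Item 2 is a direct consequence of [13], and the upper bound is elementary. The lower bound is proved in three stages. We first show that a certain family of quartics has no small factorization in which $B$ is a polynomial of low degree. We then show that averaging turns any small factorization into one of this kind. Finally, we realize the construction with two missing nodes.

In this section $d\ge8$ is an integer and $n:=d+3$. The letter $C$ denotes absolute constants, and $X\lesssim Y$ means $X\le d^CY$. We use Markov's inequality in the following form. If a polynomial $F$ of degree at most $d$, with values in a normed space, satisfies $\|F\|\le1$ on $[-\sigma,\sigma]^s$, then

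$$\|\partial^\alpha F\|\le(d^2/\sigma)^{|\alpha|}\quad\text{on }[-\sigma,\sigma]^s.\tag{3.1}$$

### 3.1 Polynomial Factorizations

For $z=(a,b,\tau,y)\in\mathbb R^3\times\mathbb R^d$, a centre $\pi\in\mathbb R^d$ and $\delta>0$, define

$$M_{\pi,\delta}(z):=(ab)^2+\big(\|y-\pi\|^2-\tau^2\big)^2+\delta^2(a^2+b^2+4\tau^2)-4\delta\,ab\,(y_1-\pi_1).\tag{3.2}$$

It is jointly homogeneous of degree four in $(z,\pi,\delta)$. For $\tau=0$ and a scalar $y$, it is the Choi–Lam quartic [8].

**Lemma 3.2.** $M_{\pi,\delta}\ge0$.

*Proof.* We may take $\delta=1$ and $\pi=0$. With $t:=\|y\|$ and $p:=|ab|$,

$$M\ge(p^2+2p-4pt)+\big((t^2-\tau^2)^2+4\tau^2\big).$$

The first bracket is at least $-\max(2t-1,0)^2$. The second is at least $t^4$ if $t^2\le2$, and at least $4t^2-4$ if $t^2\ge2$. In both cases the sum is nonnegative. □

The next proposition rests on the following observation. Suppose that $A_\pi$ certifies $M_{\pi,\delta}$. Then $P(z)A_\pi^{1/2}$ nearly vanishes on the cone $a=b=0$, $|\tau|=\|y-\pi\|$, and it nearly vanishes to third order at the vertex. The $\tau$-axis through the vertex for $\pi$ crosses the cone for any other centre $\pi'$ twice. Along this axis, the cross term $A_{\pi'}^{1/2}PA_\pi^{1/2}$ therefore has five approximate zeros, so its coefficient of $\tau^4$ is small. For $\pi'=\pi$, that coefficient has trace close to one. This forces a large rank.

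**Proposition 3.3.** *For every $C_0$ there is a $C_1$ with the following property. Let $q\ge d^{C_1}$ be an integer, and put*

$$h:=q^{-4},\qquad\delta:=q^{-17},\qquad\Pi:=h\{0,\dots,q-1\}^d .$$

*Let $P$ be a symmetric $m\times m$ matrix polynomial of degree at most $d$. For $\pi\in\Pi$, let $A_\pi\succeq0$ have trace at most $d^{C_0}$. Suppose that on $[-1,1]^n$,*

$$0\preceq P(z)\preceq I,\qquad|\langle A_\pi,P(z)\rangle-M_{\pi,\delta}(z)|\le\delta^6\quad(\pi\in\Pi).$$

*Then $m>q^{d/2}$.*

*Proof.* Implied constants may depend on $C_0$. Since $M_{\pi,\delta}$ is even in $\tau$, we may replace $P$ by its even part in $\tau$. Write

$$P(0,0,\tau,y)=\sum_j\tau^{2j}P_j(y).$$

By (3.1), $\|P_j(y)\|_2\le d^{4j}$ on the cube. Put $V_\pi:=A_\pi^{1/2}$, so that $\|V_\pi\|_F\lesssim1$. Since $P^2\preceq P$,

$$\|P(z)V_\pi\|_F^2\le M_{\pi,\delta}(z)+\delta^6 .\tag{3.3}$$

*Step 1: vanishing at the vertex.* Fix $\pi$ and let $G(a,b,\tau,t):=P(a,b,\tau,\pi+te_1)V_\pi$. Norms in this step are Frobenius norms, and subscripts denote derivatives at the origin. We have $\|G(0)\|\le\delta^3$ by (3.3), and the third derivatives of $G$ are $\lesssim1$ by (3.1).

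Consider the $a$-axis, the $b$-axis, and the line $a=b=0$, $\tau=t$. On each of them, (3.3) gives $\|G\|\le2\delta$ for parameter values in $[-\frac12,\frac12]$. By evenness $G_{\tau t}=0$. Hence (3.1) yields

$$\|G_{aa}\|,\ \|G_{bb}\|,\ \|G_{tt}+G_{\tau\tau}\|\lesssim\delta .$$

Moreover, $M_{\pi,\delta}$ vanishes at the four points $(a,b,\tau,t)=\delta(s_1,s_2,0,s_1s_2)$, where $s_1,s_2=\pm1$. So $\|G\|\le\delta^3$ there. When Taylor's formula is averaged over these points, the linear and mixed quadratic terms cancel. This gives $\|G_{aa}+G_{bb}+G_{tt}\|\lesssim\delta$, and hence $\|G_{\tau\tau}\|\lesssim\delta$. We have shown that

$$\|P_0(\pi)V_\pi\|_F\lesssim\delta,\qquad\|P_1(\pi)V_\pi\|_F\lesssim\delta .\tag{3.4}$$

*Step 2: cross terms.* We work with block matrices $X=(X_{\pi'\pi})$ indexed by $\Pi\times\Pi$, with $m\times m$ blocks. Let $\|X\|_*$ be the nuclear norm divided by $|\Pi|=q^d$. For a scalar kernel $\kappa$, let $\kappa\circ X$ have blocks $\kappa(\pi',\pi)X_{\pi'\pi}$. The nuclear norm is the minimum of $\|U\|_F\|W\|_F$ over factorizations $X=UW$. This gives two standard facts.

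- (a) If $X_{\pi'\pi}=U_{\pi'}W_\pi$, then $\|X\|_*\le\max\|U_{\pi'}\|_F\,\max\|W_\pi\|_F$.
- (b) If $\kappa(\pi',\pi)=\langle\alpha_{\pi'},\beta_\pi\rangle$ for vectors $\alpha_{\pi'},\beta_\pi$, then $\|\kappa\circ X\|_*\le\max\|\alpha_{\pi'}\|\,\max\|\beta_\pi\|\,\|X\|_*$.

Let $\Delta(\pi',\pi):=\|\pi-\pi'\|^2$ be the Euclidean distance matrix of $\Pi$. Functions of $\Delta$ are taken entrywise. Expanding the square and using (b), we get

$$\|\Delta\circ X\|_*\le4dq^{-6}\|X\|_* .\tag{3.5}$$

Define $X^{(j)}_{\pi'\pi}:=V_{\pi'}P_j(\pi)V_\pi$. By (a) and (3.4),

$$\|X^{(0)}\|_*,\ \|X^{(1)}\|_*\lesssim\delta,\qquad\|X^{(j)}\|_*\lesssim d^{4j}.\tag{3.6}$$

Next consider the polynomial

$$F_{\pi'}(y):=V_{\pi'}P\big(0,0,\|y-\pi'\|,y\big)=V_{\pi'}\sum_j\|y-\pi'\|^{2j}P_j(y)=:\sum_\beta F_{\pi',\beta}\,y^\beta .$$

It has degree at most $d$. By (3.3), its Frobenius norm is at most $3\delta$ for $\|y\|_\infty\le1/(2d)$. Thus $\|F_{\pi',\beta}\|_F\le3\delta(2d^3)^{|\beta|}/\beta!$ by (3.1). The matrix $\sum_j\Delta^j\circ X^{(j)}$ has blocks $F_{\pi'}(\pi)V_\pi=\sum_\beta F_{\pi',\beta}(\pi^\beta V_\pi)$. Applying (a) for each $\beta$, we obtain

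$$\Big\|\sum_j\Delta^j\circ X^{(j)}\Big\|_*\lesssim\delta\exp(2d^4q^{-3})\lesssim\delta .$$

Put $H:=X^{(2)}$. By (3.5) and (3.6), the terms with $j\le1$ contribute $\lesssim\delta$, and those with $j\ge3$ contribute $\lesssim q^{-18}$. Therefore

$$\|\Delta^2\circ H\|_*\lesssim q^{-17}.\tag{3.7}$$

*Step 3: the rank.* Put $\kappa:=(1+\Delta/h^2)e^{-\Delta/h^2}$. Then

$$1-\kappa=\Delta^2\int_0^{1/h^2}\lambda e^{-\lambda\Delta}\,d\lambda .$$

Each $e^{-\lambda\Delta}$ is positive semidefinite with unit diagonal [23]. So (b) and (3.7) give

$$\|H-\kappa\circ H\|_*\lesssim h^{-4}q^{-17}=q^{-1}.$$

We also have $\kappa^2\le2e^{-\Delta/h^2}$, $\sum_{i\in\mathbb Z}e^{-i^2}<2$ and $\|H_{\pi'\pi}\|_F\lesssim1$. Hence $\|\kappa\circ H\|_F^2\lesssim(2q)^d$.

The matrix $H$ has rank at most $m$. Let $\Theta$ be the orthogonal projection onto its range. Then

$$\operatorname{trace}H=\operatorname{trace}(\Theta H)\le q^d\|H-\kappa\circ H\|_*+\sqrt m\,\|\kappa\circ H\|_F .$$

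On the other hand, $\operatorname{trace}H_{\pi\pi}$ is the coefficient of $\tau^4$ in $\langle A_\pi,P(0,0,\tau,\pi)\rangle$. By (3.1), it is within $d^8\delta^6$ of one. For large $C_1$ it follows that $q^d\lesssim\sqrt{m(2q)^d}$. Thus $(q/2)^d\lesssim m$, and so $m>q^{d/2}$. □

### 3.2 Averaging over Isotropic Subspaces

The quartic (3.2) is a quadratic polynomial in $z$, $ab$ and $\|y\|^2-\tau^2$. We embed these two quadratic forms, in many different ways, in two fixed forms in more variables. Put

$$N:=4d+8,\qquad K:=d+N,\qquad\Lambda:=2K^4,\qquad\sigma:=q^{-216},\qquad\eta:=q^{-104}\sigma^4=q^{-968}.$$

For $u=(u_1,\dots,u_4)\in(\mathbb R^K)^4$ and $v=(u,t_1,t_2,s)\in\mathbb R^{4K+3}$, define

$$E_0:=\|v\|^2-\Lambda,\qquad E_1:=t_1-\|u_1\|^2+\|u_2\|^2,\qquad E_2:=t_2-\|u_3\|^2+\|u_4\|^2 .\tag{3.8}$$

For $u$ in the ball $\mathcal B:=\{\|u\|\le K\}$, let $v(u)$ be the solution of $E_0=E_1=E_2=0$ with $s>0$.

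A *frame* is a pair $(c,R)$ with $c\in[0,1]^{4K}$ and $R=(R_1,\dots,R_4)\in O(K)^4$. It defines linear maps $Z_R$ and $W_R$, acting on $z=(a,b,\tau,y)$ and $w\in\mathbb R^N$, by

$$Z_Rz+W_Rw:=\Big(R_1\big(\tfrac{a+b}2e_1,w\big),\ R_2\big(\tfrac{a-b}2e_1,w\big),\ R_3(y,w),\ R_4(\tau e_1,w)\Big).$$

Here $e_1\in\mathbb R^d$. The columns of $Z_R$ have norm at most one. For $z\in[-1,1]^n$ and $w\in[0,1]^N$, the point $c+Z_Rz+W_Rw$ lies in $\mathcal B$.

Given a frame and any $u$, write $R_j^T(u_j-c_j)=(z^j,w^j)\in\mathbb R^d\times\mathbb R^N$. Define the affine functions

$$a:=z^1_1+z^2_1,\qquad b:=z^1_1-z^2_1,\qquad y:=z^3,\qquad\tau:=z^4_1 .$$

Let the vector $\nu(u)$ list $w^1-w^2$, $w^3-w^4$ and the last $d-1$ entries of each of $z^1,z^2,z^4$. For $\pi\in[0,1]^d$ and $\delta\in(0,1]$, put

$$T_1:=E_1+\|u_1-c_1\|^2-\|u_2-c_2\|^2,$$
$$T_2:=E_2+\|u_3-c_3\|^2-\|u_4-c_4\|^2-2\pi^Ty+\|\pi\|^2,$$
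$$\varphi(v):=T_1^2+T_2^2+\delta^2(a^2+b^2+4\tau^2)-4\delta T_1(y_1-\pi_1)+\eta^{-1}\|\nu\|^2 .$$

Let $\Phi$ be the set of all such $\varphi$, over all frames and all $\pi,\delta$.

**Lemma 3.4.** *Each $\varphi\in\Phi$ is a quadratic polynomial with coefficients $\lesssim1/\eta$, and it does not involve $s$. Moreover:*

1. *$\varphi(v(c+Z_Rz+W_Rw))=M_{\pi,\delta}(z)$ for $z\in[-1,1]^n$ and $w\in[0,1]^N$. In particular, $\varphi(v(\cdot))$ has a zero in $\mathcal B$.*
2. *$\varphi+\eta^{-1}(E_1^2+E_2^2)\ge-d^C\eta$ whenever $\|v\|^2\le\Lambda+1$.*

*Proof.* The quadratic terms in $T_1$ and $T_2$ cancel, so these functions are affine. Put $e:=(E_1,E_2,\nu)$. For $\|v\|^2\le\Lambda+1$, the definitions give

$$|T_1-ab|+\big|T_2-(\|y-\pi\|^2-\tau^2)\big|\lesssim\|e\| .$$

At the points in Item 1 we have $e=0$, which proves that item. By Lemma 3.2, the left side of Item 2 is at least $\eta^{-1}\|e\|^2-d^C\|e\|$. Minimizing over $\|e\|$ completes the proof. □

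**Proposition 3.5.** *There is an absolute constant $C_2$ with the following property. Let $q\ge d^{C_2}$, and suppose that matrices $A_\varphi,B(u)\in\mathcal S^m_+$ satisfy*

$$|\langle A_\varphi,B(u)\rangle-\varphi(v(u))|\le q\eta\qquad(\varphi\in\Phi,\ u\in\mathcal B).\tag{3.9}$$

*Then $m>q^{d/2}$.*

*Proof.* Suppose that $m\le q^{d/2}$. We construct a factorization that contradicts Proposition 3.3.

*Step 1: normalization.* On $\mathcal B$, the functions $\varphi(v(\cdot))$ and their gradients are $\lesssim1/\eta$. Take a finite $\eta^2$-net $\{u^i\}$ of $\mathcal B$. Choose smooth functions $\chi_i\ge0$, supported within distance $2\eta^2$ of $u^i$, with $\sum\chi_i\le1$ everywhere and equality on $\mathcal B$. Put $B_i:=B(u^i)$ and replace $B$ by $\sum\chi_iB_i$. It is now smooth and compactly supported, and (3.9) holds with error $\lesssim q\eta$.

We rescale as in [6]. Restrict to the joint range of the $B_i$, and choose a convex combination of them with maximal determinant. After a congruence, with the inverse congruence applied to the $A_\varphi$, this combination is $I$. First order optimality gives $\operatorname{trace}B_i\le m$, and (3.9) bounds $\langle A_\varphi,I\rangle$. Thus

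$$\operatorname{trace}A_\varphi\lesssim1/\eta,\qquad\int\|B\|_F^2\le d^{Cd}m^2 .\tag{3.10}$$

*Step 2: averaging.* This step adapts the usual Fourier proof that random projections are smooth [18]. For a frame, put

$$\bar B(z):=\int_{[0,1]^N}B(c+Z_Rz+W_Rw)\,dw\ \succeq0 .$$

By Lemma 3.4, every $\varphi$ belonging to this frame satisfies

$$|\langle A_\varphi,\bar B(z)\rangle-M_{\pi,\delta}(z)|\lesssim q\eta\quad\text{on }[-1,1]^n .\tag{3.11}$$

Choose $c$ uniformly and the $R_j$ from Haar measure, all independently. Averaging over $w$ multiplies the Fourier transform $\hat B(\xi)$ by $\psi(W_R^T\xi)$, where $\psi$ is the characteristic function of the uniform distribution on $[0,1]^N$. We have $|\psi|\le1$, and $\int|\psi|^2\le C^N$ by Plancherel's theorem.

The vector $W_R^T\xi$ is a sum of four independent terms, namely the last $N$ coordinates of the vectors $R_j^T\xi_j$. Some $\xi_j$ has norm at least $\|\xi\|/2$. The last $N$ coordinates of a uniform unit vector in $\mathbb R^K$ have a density proportional to $(1-\|w\|^2)^{d/2-1}$, and this density is at most $K^{N/2}$. Hence $W_R^T\xi$ has density at most $(2\sqrt K/\|\xi\|)^N$, and

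$$\mathbb E\,|\psi(W_R^T\xi)|^2\le\min\{1,\ d^{Cd}\|\xi\|^{-N}\}.$$

Bound the expectation over $c$ by the integral over $\mathbb R^{4K}$, and apply Plancherel's theorem with (3.10). For every $z$, we get

$$\mathbb E\,\|\partial^\alpha\bar B(z)\|_F^2\le d^{Cd}m^2\qquad(|\alpha|\le N/2=2d+4).$$

On $[-1,1]^n$, every smooth $F$ satisfies $\sup\|F\|\le\sum_{\beta\in\{0,1\}^n}\int\|\partial^\beta F\|$, by iterating the case $n=1$. Since $(d+1)+n=2d+4$, there is a frame for which

$$\sum_{|\alpha|=d+1}\ \sup_{[-1,1]^n}\|\partial^\alpha\bar B\|_F\le d^{Cd}m\le q^d .$$

Fix this frame.

*Step 3: Taylor approximation.* On $[-\sigma,\sigma]^n$, the Taylor polynomial of $\bar B$ of degree $d$ has error at most $q^d\sigma^{d+1}$. This is at most $\eta^2$, because $d\ge8$. Add $\eta^2I$ to the Taylor polynomial and call the result $\tilde P$. On $[-\sigma,\sigma]^n$ we have $\tilde P\succeq0$, and by (3.10) the estimate (3.11) holds with $\tilde P$ in place of $\bar B$.

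*Step 4: a second normalization.* By (3.1) and the Hahn–Banach theorem, there are signed measures $\mu_\alpha$ on $[-\sigma,\sigma]^n$, of total variation at most $(d^2/\sigma)^{|\alpha|}/\alpha!$, that extract the coefficient of $z^\alpha$ from every polynomial of degree at most $d$. Put

$$\sigma_0:=\frac{\sigma}{nd^2},\qquad\mu:=\sum_{|\alpha|\le d}\sigma_0^{|\alpha|}|\mu_\alpha|,\qquad\Sigma:=\int\tilde P\,d\mu .$$

The mass of $\mu$ is at most $\sum_\alpha n^{-|\alpha|}/\alpha!<3$. For $\|z\|_\infty\le\sigma_0$,

$$0\preceq\tilde P(z)=\sum_\alpha z^\alpha\int\tilde P\,d\mu_\alpha\preceq\Sigma .$$

Let $\Pi$ and $\delta$ be as in Proposition 3.3, and let $\varphi_\pi$ be the function of our frame with parameters $(\sigma_0\pi,\sigma_0\delta)$. Working on the range of $\Sigma$, put

$$P(z):=\Sigma^{-1/2}\tilde P(\sigma_0z)\Sigma^{-1/2},\qquad A_\pi:=\sigma_0^{-4}\Sigma^{1/2}A_{\varphi_\pi}\Sigma^{1/2}.$$

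Then $0\preceq P\preceq I$ on $[-1,1]^n$. Since $M_{\sigma_0\pi,\sigma_0\delta}\lesssim\sigma^4$ on the support of $\mu$, we have $\operatorname{trace}A_\pi\le d^{C_0}$ for an absolute $C_0$. By homogeneity,

$$|\langle A_\pi,P(z)\rangle-M_{\pi,\delta}(z)|\lesssim q\eta/\sigma^4=q^{-103}\quad\text{on }[-1,1]^n .$$

For large $C_2$, this error is at most $\delta^6=q^{-102}$. Proposition 3.3 gives the contradiction. □

### 3.3 Two Quadrics from Two Nodes

It remains to enforce the equations (3.8) with a single measured distance between the missing nodes.

**Lemma 3.6.** *Let $2(4K+3)\le r\le100d$, and write $x_1=(v,v')$ with $v\in\mathbb R^{4K+3}$. There is a polynomial*

$$F=(\|x_1-x_2\|^2-D)^2+\sum_{j=1,2}\big(2r\|x_j\|^4+Q_j(x_j)\big)\ \ge E_*^2,\qquad E_*:=\|x_1\|^2-\Lambda,$$

*with $0\le D\lesssim1$ and quadratics $Q_j$ whose coefficients are $\lesssim1$, such that:*

1. *for each $u\in\mathcal B$, $F$ has a zero $\iota(u)$ with $v=v(u)$ and $\|\iota(u)\|\lesssim1$;*
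2. *$E_1(v)^2+E_2(v)^2\lesssim F$ wherever $F\le1$.*

*Proof.* Write $E_j=v^TJ_jv+t_j$ for $j=1,2$. The matrices $J_1,J_2$ are diagonal, with entries $0,\pm1$ and disjoint supports. Put $S_1:=2I+J_1$. The lower bound on $r$ allows us to choose a matrix $S_2$, mapping the $v$-space to the $v'$-space, with

$$S_2^TS_2=2I+J_2-J_1^2 .$$

The right side has eigenvalues in $[1,3]$. Let $\beta_2$ be the least norm solution of $2S_2^T\beta_2=e_{t_2}$, and put

$$S:=\begin{bmatrix}S_1&S_2^T\\S_2&4I\end{bmatrix},\qquad\beta:=(e_{t_1},\beta_2).$$

The Schur complement $S_1-\frac14S_2^TS_2$ is at least $\frac14I$. So $S\succ0$, and $\|S\|_2,\|S^{-1}\|_2,\|\beta\|\le C$. Define

$$g_1:=\|x_1\|^2-\Lambda,\qquad g_2:=\|x_2\|^2-6\Lambda-\|\beta\|^2,\qquad g_3:=\|x_1-x_2\|^2-3\Lambda-\|\beta\|^2,$$

$$F:=2rg_1^2+2rg_2^2+g_3^2+\|v'\|^2+\|S^{-1/2}(x_2-Sx_1-\beta)\|^2 .$$

The only part of the last term that couples the nodes is $-2x_1^Tx_2=\|x_1-x_2\|^2-\|x_1\|^2-\|x_2\|^2$. Absorbing it into $g_3^2$ gives the stated form, with $D=3\Lambda+\|\beta\|^2-\frac12$.

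On the affine space $\mathcal L:=\{v'=0,\ x_2=Sx_1+\beta\}$, we compute

$$x_1^Tx_2=2\|v\|^2+E_1,\qquad\|x_2\|^2=6\|v\|^2+4E_1+E_2+\|\beta\|^2 .$$

Hence, on $\mathcal L$,

$$(g_1,g_2,g_3)=(E_0,\ 6E_0+4E_1+E_2,\ 3E_0+2E_1+E_2).\tag{3.12}$$

This proves Item 1. A point with $F\le1$ has norm $\lesssim1$ and lies within $C\sqrt F$ of the point of $\mathcal L$ with the same $v$. At the latter point, $|g_j|\lesssim\sqrt F$. The linear system (3.12) is invertible, which gives Item 2. □

*Proof of Theorem 3.1.* **The lower bound.** Put $d:=\lfloor(r-70)/40\rfloor\ge8$, so that $2(4K+3)=40d+70\le r\le100d$. Put $q:=\lfloor\varepsilon^{-1/3000}\rfloor$. Then $\varepsilon\le\eta^3$. If the constant $C$ in the theorem is large enough, $q$ exceeds any prescribed power of $d$.

For $\varphi\in\Phi$, let $f:=F+\eta^2\varphi(v)$. Where $F\le1$, we have $\|v\|^2\le\Lambda+1$, and Lemmas 3.4 and 3.6 give

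$$f\ge F-\eta(E_1^2+E_2^2)-d^C\eta^3\ge-d^C\eta^3 .$$

Where $F>1$, we have $\eta^2|\varphi|\lesssim\eta(1+\|v\|^2)\lesssim\eta F$, so $f\ge0$. Since $f$ has a zero, it follows that $|f^*|\lesssim\eta^3$. Also $f(\iota(u))=\eta^2\varphi(v(u))$ for $u\in\mathcal B$.

By Lemma 1.3, $f$ is an instance with unit weights, $2r$ sensors for each node, and data $\lesssim1$. Shrinking all lengths by a fixed power of $d$ places these instances in $\mathcal C_r$ and the points $\iota(u)$ in $\mathcal X$. This changes objective values only by a fixed power of $d$.

Now apply Lemma 1.2 to an $\varepsilon$-relaxation of size $m$, restrict to the points $\iota(u)$, undo the scaling, and divide by $\eta^2$. We obtain a factorization of the functions $\varphi(v(\cdot))$ with error $\lesssim\eta$. So (3.9) holds, and Proposition 3.5 gives $m>q^{d/2}\ge\varepsilon^{-cr}$.

**The upper bound.** Let $\phi(x)$ be the vector of monomials of degree at most four, and let $\{x^i\}$ be an $\varepsilon'$-net of $\mathcal X$ with at most $(C/\varepsilon')^{2r}$ points. The polytope

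$$\Big\{\sum_i\lambda_i\phi(x^i)+e:\ \lambda\ge0,\ \sum_i\lambda_i=1,\ \|e\|_\infty\le C\varepsilon'\Big\}$$

contains $\phi(\mathcal X)$. On it, the linearization of $f\in\mathcal C_r$ is at least $f^*-r^{O(1)}\varepsilon'$. Taking $\varepsilon'=\varepsilon/r^{O(1)}$ gives a linear program, hence a diagonal **SDP**, of size at most $\varepsilon^{-3r}$.

**Item 2.** Grigoriev and Pasechnik [13] show the following. If $p$ is a polynomial of bounded degree and $Q$ is a quadratic map with a bounded number of components, both rational, then one can decide in polynomial time whether $p\circ Q$ has a real zero. Let $c_j$ be the centroid of the sensors of node $j$. Then

$$f=2r\|x_1-c_1\|^4+2r\|x_2-c_2\|^4+\|x_1-x_2\|^4+\text{a quadratic}.$$

So $f+s^2-\gamma$ has the required form, with four components. This decides whether $f^*\le\gamma$, and bisection on $\gamma$ completes the proof. □

### 3.4 Two Consequences

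Quadratic optimization over a sphere is a **GTRS** and has an exact relaxation of linear size. Two further quadratic equations change this completely.

**Corollary 3.7.** *For every $r\ge200$ there is a set $Z\subset\mathbb R^r$, the intersection of the unit sphere with two quadrics, with the following property. For $0<\varepsilon\le r^{-C}$, every $\varepsilon$-relaxation of the quadratic polynomials on $Z$ with coefficients in $[-1,1]$ has size at least $\varepsilon^{-cr}$. Here $c,C>0$ are absolute constants.*

*Proof.* Take $d:=\lfloor(r-35)/20\rfloor$ and $q$ as above. Let $Z$ be the zero set of (3.8), rescaled to the unit sphere. Any unused coordinates enter only $E_0$. By Lemma 3.4, $|\min_Z\varphi|\lesssim\eta$. Lemma 1.2, applied to the objectives $d^{-C}\eta\varphi$, gives (3.9). Proposition 3.5 now applies. □

In low dimensions we obtain a polynomial bound by using more nodes. Here the relaxation may be tailored to the sensors.

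**Corollary 3.8.** *For every $r\ge2$ there are a constant $c>0$ and a fixed network in $\mathbb R^r$, with fixed sensors and unit weights, with the following property. For small $\varepsilon$, every $\varepsilon$-relaxation of the instances obtained by varying the measurements in a suitable bounded set has size at least $\varepsilon^{-c}$.*

*Proof.* Fix $d=8$. Let $m_\alpha(u)$ be the nonconstant monomials of degree at most four, scaled so that $|m_\alpha|\le1$ on $\mathcal B$. King [15, Theorem 1.3] shows that every compact semialgebraic subset of $(\mathbb R^r)^l$ is the set of positions of $l$ joints of a bar linkage with some joints fixed. Apply this to

$$\Big\{\big(m_\alpha(u)e_1+\sqrt{1-m_\alpha(u)^2}\,e_2\big)_\alpha:\ u\in\mathcal B\Big\},$$

and call the distinguished joints $x_\alpha$. Treat the fixed joints as sensors, and discard the components that contain none. Attach to each $x_\alpha$ the sensors of Lemma 1.3 for the polynomial $2r(\|x_\alpha\|^2-1)^2$. Up to a constant, the resulting objective $F\ge0$ is coercive and vanishes exactly on the configurations of the linkage.

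By the proof of Lemma 1.3, a small change of the measurements adds to $F$ any small linear function of the coordinates $e_1^Tx_\alpha$. For $\varphi\in\Phi$, there is such an affine function $L$, with uniformly bounded coefficients, that equals $\eta\varphi(v(u))$ on the zero set of $F$. For small $t>0$, a minimizer of $F+tL$ has $F=O(t)$. By the Łojasiewicz inequality [4], it lies within $O(t^\gamma)$ of the zero set, for a fixed $\gamma>0$. Hence

$$|\min(F+tL)|=O(t\eta^2+t^{1+\gamma}).$$

Take $t:=\eta^{2/\gamma}$, and let $q$ be the largest integer with $\varepsilon\le t\eta^2$. Lemma 1.2, after division by $t\eta$, gives (3.9). Thus $m>q^4\ge\varepsilon^{-c}$. □

## 4 Conclusion

Among relaxations with a data-independent feasible set, exactness for weighted **SLS** holds only for mutually nonadjacent missing nodes and for disjoint pairs on a line. For two adjacent nodes with unit weights and bounded data, in dimension $r\ge400$ and at accuracy $\varepsilon\le r^{-C}$, the optimal size is $\varepsilon^{-\Theta(r)}$. This compares with size $r+2$ for one node, although both problems are solvable in polynomial time.

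The bounds do not cover methods whose constraints depend on the instance, nor do they assume that the noise is small. We have not determined the optimal size of approximate relaxations for exactly two nodes in dimensions two and three. The case in which both nodes use the same sensors with the same weights also remains open.
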